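# Reconstruction of Simultaneous Sensor Failures: One PCA Decomposition Can Always Stay within a Bounded Factor of Regression for Two Failures, but Not for Three

Claude

*Autonomous unpublished manuscript*

The variance of the reconstruction error (VRE) selects the number of principal components (PCs) that best reconstructs failed sensors. We ask how many of $m$ sensors can fail together before this reconstruction can be arbitrarily worse than linear regression. The covariance matrix is known and positive definite, and "bounded" means bounded by a function of $m$ alone. The standard correlation-based procedure has no bounded guarantee even for one failure. Choosing the scaling of the sensors covers one failure, and so does reselecting the number of PCs for each outage. Doing both covers two failures, within the factor $m(m-1)$. No scaling and no rule for the number of PCs covers three. The negative results for $k$ failures are worst-case statements and hold for $m\ge 7k+4$. Covering triple failures takes a number of differently scaled decompositions proportional to $m$, and $m-2$ always suffice.

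## 1. Introduction

A principal component analysis (PCA) model replaces the readings of failed sensors by the values that bring the sample closest to the model plane. The VRE criterion of Qin and Dunia [1] selects the number of PCs that makes this replacement most accurate. Valle, Li, and Qin [2] compared it with ten other criteria and gave consistency conditions for covariance-based and correlation-based PCA. Among its advantages they listed the ability to leave out a group of sensors at once.

The minimum of the VRE is called the best reconstruction, but it is best only among PCA models. The best linear reconstruction is the regression of the failed sensors on the working ones. How many simultaneous failures can PCA tolerate before the gap between the two becomes unbounded?

The closest earlier work is of three kinds.

(1) Dunia and Qin [3] derived reconstructability conditions and error variances for multidimensional faults. Nelson et al. [4] and Arteaga and Ferrer [5] analyzed projection to the model plane and found regression more accurate. Klishin et al. [6] study the instability of such projections when few sensors are observed.

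(2) Dhillon et al. [7] showed that truncated PCA regression has at most four times the risk of ridge regression. Zhao [8] describes settings in which rank selection alone is insufficient. Both concern an external response, with all regressors observed.

(3) Scaling by partial variances goes back at least to Harris [9]. Leeb and Romanov [10] prove benefits of noise whitening in spiked models.

To our knowledge, none of this work determines when selection and scaling can keep PCA within a bounded factor of regression for groups of failed sensors. This paper has three aims:

(1) Find the exact number of failures that one PCA decomposition covers, under each of four selection procedures.

(2) Bound the number of decompositions needed beyond that point.

(3) Decide whether the limit comes from projection itself or from the use of principal planes.

Section 2 defines the group VRE and the four procedures. Section 3 treats one decomposition. Section 4 treats several decompositions and nonprincipal planes. Section 5 gives conclusions, and the proofs are in the appendices.

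## 2. The VRE for a Group of Sensors

**2.1. PCA Notation.** Let $x\in R^m$ have zero mean and positive definite covariance $S$, and let $K=S^{-1}$. A *scaling* is a positive diagonal matrix $D=\mathrm{diag}\{d_i\}$. The scaled sample $D^{-1/2}x$ has covariance

$$S_D=D^{-1/2}SD^{-1/2}$$

*Autoscaling*, $d_i=S_{ii}$, gives correlation-based PCA. *Partial variance scaling* is $d_i=1/K_{ii}$.

A *decomposition* is a scaling together with an orthonormal eigenbasis of $S_D$, ordered by decreasing eigenvalue. Ties may be resolved in any way. When $l$ PCs are retained, $0\le l<m$, the projector onto the remaining eigenvectors is denoted by $\Pi$.

**2.2. Reconstruction and Regression.** An *outage* is a set $G$ of $k$ failed sensors. PCA reconstructs them by minimizing $\|\Pi D^{-1/2}x\|$ over $x_G$. The error covariance in the original units is

$$U=D_{GG}^{1/2}\,\Pi_{GG}^{-1}(\Pi S_D\Pi)_{GG}\,\Pi_{GG}^{-1}D_{GG}^{1/2}\tag{1}$$

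Write $u_i(G,l)=U_{ii}$, and set $u_i(G,l)=\infty$ if $\Pi_{GG}$ is singular. Regression on the working sensors has error variances

$$\delta_i(G)=\big[(K_{GG})^{-1}\big]_{ii}\le u_i(G,l)$$

With the variance weights of ref 2, define

$$\mathrm{VRE}(G,l)=\sum_{i\in G}\frac{u_i(G,l)}{S_{ii}},\qquad \mathrm{REG}(G)=\sum_{i\in G}\frac{\delta_i(G)}{S_{ii}}$$

For $k=1$, the sum of $\mathrm{VRE}(G,l)$ over $G$ is the usual criterion.

**2.3. Four Selection Procedures.** If $l_G$ PCs are used for outage $G$, the loss relative to regression is

$$\rho=\frac{\sum_{|G|=k}\mathrm{VRE}(G,l_G)}{\sum_{|G|=k}\mathrm{REG}(G)}\tag{2}$$

A procedure uses one decomposition and minimizes $\rho$ over the choices open to it. The scaling is either autoscaling or freely chosen from $S$. The number of PCs is either common to all outages or reselected for each.

The procedure *covers $k$ failures* if the infimum of $\rho$ over its choices is bounded over all $m\times m$ covariance matrices.

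## 3. Failures Covered by One Decomposition

Theorems 1 and 2 show that, for $m\ge7k+4$, a procedure covers $k$ failures if and only if $k\le k^*$, where $k^*$ is given in Table 1.

**Table 1. Largest Number $k^*$ of Simultaneous Failures Covered**

| | common $l$ | $l$ reselected for each outage |
|---|---|---|
| autoscaling | 0 | 1 |
| free scaling | 1 | 2 |

**3.1. Guarantees.**

**Theorem 1.** For every positive definite $S$:

(1) Under any scaling, each single outage $G=\{i\}$ has an $l$ with $u_i(G,l)\le m\,\delta_i(G)$.

(2) Under partial variance scaling, retaining the PCs with eigenvalue greater than 2 gives $u_i(G,l)\le m\,\delta_i(G)$ for all single outages.

(3) Under partial variance scaling, each double outage $G$ has an $l$ with $u_i(G,l)\le m(m-1)\,\delta_i(G)$ for both $i\in G$.

Appendix A contains the proof. Parts 1 and 2 are elementary and are included to complete the table. All three bounds hold sensor by sensor, so they remain valid when outages are weighted by any frequencies.

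**3.2. Limits.**

**Theorem 2.** Fix one of the four procedures, $k>k^*$, and $m\ge7k+4$. There is a constant $C=C(m,k)$ with the following property. For every sufficiently small $\varepsilon>0$, some covariance matrix satisfies both of these conditions:

(1) Its correlation matrix has condition number $\kappa\le C\varepsilon^{-6}$.

(2) Every choice open to the procedure gives $\rho\ge\varepsilon^{-2}/C$.

Appendix B contains the proof. Three remarks explain the result.

(1) The loss is not caused by an outage that is impossible to repair. In these examples, regression recovers every group of $k$ sensors with relative error variance $O(\varepsilon^2)$.

(2) The loss is at least of order $\kappa^{1/3}$. Conversely, the standard procedure always achieves

$$\rho\le 2k\binom mk\sqrt\kappa\tag{3}$$

as shown in Appendix A. Beyond $k^*$, the worst-case growth in $\kappa$ therefore has an exponent between $1/3$ and $1/2$.

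(3) The examples have a process interpretation. Large streams are each measured by two meters, and small streams can be inferred only from balances that involve the large ones. Some balances are accurate and others are rough. To reconstruct both meters of a stream, the residual subspace must partly contain the relation that compares them. For most streams this brings in the rough balances as well. Projection then enforces the rough balances as firmly as the accurate ones, which ruins the estimate of a small stream. Two meters and one small stream make three failures.

## 4. Beyond One Decomposition

**4.1. Banks of Decompositions.** One may store several differently scaled decompositions and let the VRE choose both the decomposition and the number of PCs for each outage. Let $N(m,k)$ be the smallest bank size that covers $k$ failures. The bank may depend on $S$.

**Theorem 3.** For $2\le k\le m$,

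$$N(m,k)\le\binom{m-2}{k-2}\tag{4}$$

For $k\ge3$ and $m\ge7k+4$,

$$N(m,k)\ge\frac12\left(\frac m{8k}\right)^{\lfloor k/3\rfloor}\tag{5}$$

In particular, $N(m,2)=1$, whereas $m/48\le N(m,3)\le m-2$ for $m\ge25$.

The lower bound is proved in Appendix B and the upper bound in Appendix C. The upper bound holds sensor by sensor. Its scalings correspond to the vertices of a tropical linear space built from the principal minors of $K$, and the count of these vertices is due to Speyer [11].

**4.2. Nonprincipal Planes.**

**Theorem 4.** There is a constant $C(m)$ such that, for every positive definite $S$ and $1\le k\le m$, some subspace of dimension $m-k$ has the following property. Reconstruction by projection to this subspace has error variance at most $C(m)\,\delta_i(G)$ for all $|G|=k$ and $i\in G$.

Appendix C obtains such a plane by a random choice in whitened coordinates. The limits in Table 1 therefore come from requiring the plane to be principal for some scaling of the sensors.

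## 5. Conclusions

Free scaling and reselection of the number of PCs each extend the worst-case reach of PCA reconstruction by exactly one failure. With both, a single explicit decomposition handles all double outages within a factor that depends only on $m$. Triple outages can require a number of decompositions proportional to $m$. When the VRE is used to assess a group of sensors, $\mathrm{REG}(G)$ should be computed as well, because a large VRE need not indicate a lack of redundancy.

These are worst-case results for a known covariance matrix, and the constants have not been optimized. The exact exponent of $\kappa$, and the order of $N(m,k)$ for $k\ge4$, are not determined here.

## Nomenclature

$D$ = diagonal scaling matrix
$G$ = set of failed sensors
$K$ = inverse covariance matrix
$k$ = number of failed sensors
$l$ = number of PCs
$M$ = inverse of the scaled covariance matrix
$m$ = number of sensors
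$u_i$ = error variance of PCA reconstruction
$\delta_i$ = error variance of regression
$\theta_j$ = eigenvalues of $M$
$\Pi$ = residual projector

## Appendix A

Let $M=S_D^{-1}=D^{1/2}KD^{1/2}$ have eigenvalues $\theta_1\ge\dots\ge\theta_m$ and eigenvector matrix $P$. For $l=m-n$, the residual projector $\Pi^{(n)}$ projects onto the first $n$ columns of $P$. Since $\Pi^{(n)}S_D\Pi^{(n)}\preceq\Pi^{(n)}/\theta_n$, eq 1 gives

$$u_i(G,m-n)\le\frac{d_i}{\theta_n}\big[(\Pi^{(n)}_{GG})^{-1}\big]_{ii}\le\frac{d_i}{\theta_n\det\Pi^{(n)}_{GG}}\tag{6}$$

The last step uses Cramer's rule and the fact that principal minors of a projector are at most 1.

Write $M[I]=\det M_{II}$. Empty products and empty determinants equal 1.

**Lemma 1.** For every decomposition and outage $G$ there is an $l$ such that, for all $i\in G$,

$$u_i(G,l)\le(m-k+1)\,\frac{\theta_1\cdots\theta_{k-1}}{M[G\setminus i]}\,\delta_i(G)$$

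*Proof.* Apply the Cauchy–Binet formula and group the index sets $J$ by their largest element $n$:

$$M[G]=\sum_{|J|=k}(\det P_{GJ})^2\prod_{j\in J}\theta_j\le\theta_1\cdots\theta_{k-1}\sum_{n=k}^m\theta_n\det\Pi^{(n)}_{GG}$$

Use eq 6 with the $n$ whose term is largest, and substitute $\delta_i(G)=d_iM[G\setminus i]/M[G]$. QED

**Proof of Theorem 1.** Part 1 is Lemma 1 with $k=1$. Partial variance scaling gives $M_{ii}=1$ and hence $\theta_1\le m$. Part 3 is then Lemma 1 with $k=2$.

In part 2, the residual directions are those with $\theta_j\ge1/2$. Put $a_i=\sum_{\theta_j\ge1/2}P_{ij}^2/\theta_j$, which is positive because $M_{ii}=1$. Then

$$\frac{\delta_i}{u_i}=\frac{\Pi_{ii}^2}{a_i}\ge2\Pi_{ii}-a_i=\sum_{\theta_j\ge1/2}P_{ij}^2\,\frac{2\theta_j-1}{\theta_j}\ge\frac1m\sum_{j=1}^mP_{ij}^2(2\theta_j-1)=\frac1m$$

QED

**Proof of Eq 3.** Use autoscaling, so that $\theta_1\le\kappa$. Let $\Delta$ be the denominator of eq 2. Then $M_{GG}\succeq I/\Delta$ for every outage.

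Take as residual the directions with $\theta_j\ge1/(2\Delta)$. From $M\preceq\theta_1\Pi+I/(2\Delta)$ we get $\Pi_{GG}\succeq I/(2\Delta\kappa)$. Equation 6 then gives $u_i/S_{ii}\le4\Delta^2\kappa$. The choice $l=0$ gives $u_i/S_{ii}=1$. The smaller of these two bounds is at most $2\Delta\sqrt\kappa$, and the numerator of eq 2 has $k\binom mk$ such terms. QED

## Appendix B

**B.1. Construction.** Let $n=\lfloor(m-k-1)/3\rfloor\ge2k+1$. Divide the sensors into $n$ *pairs*, $k+1$ *ordinary* sensors, and the remaining *probes*, of which there are at least $n$. Give the pairs and probes distinct labels $t\in\{1,\dots,m\}$.

Take mutually orthogonal copies $\mathcal A,\mathcal Z,\mathcal O$ of $R^k$. Take further orthonormal vectors, orthogonal to these spaces: one $v_t$ for each pair and one $f_i$ for each sensor. Set

$$a(t)=(1,t,\dots,t^{k-1})\in\mathcal A,\qquad z(t)=(t^k,\dots,t^{2k-1})\in\mathcal Z,\qquad g(t)=a(t)+\varepsilon z(t)$$

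Let $L=\varepsilon^{-2}$ and $\eta=\alpha\varepsilon$, with $\alpha,\varepsilon\in(0,1)$. Assign vectors $w_i^0$ as follows:

- The probe with label $t$ receives $g(t)$.
- The two members of pair $t$ receive $Lg(t)\pm v_t$.
- The ordinary sensors receive the standard basis of $\mathcal O$ and the negative of its sum.

Let $W$ have columns $w_i=w_i^0+\eta f_i$, and define $K=W^TW$ and $S=K^{-1}$.

Until $\alpha$ is fixed, $C$ denotes constants that depend only on $m$ and $k$. We take $\alpha$ sufficiently small and then $\varepsilon$ sufficiently small. Invertibility of Vandermonde matrices gives two facts:

(V1) Any $k$ of the $a(t)$ form a basis of $\mathcal A$, in which unit vectors have coefficients bounded by $C$.

(V2) For a unit vector $z\in\mathcal Z$, the vector $\varepsilon z$ is a combination of any $2k$ of the $g(t)$, with coefficients bounded by $C$.

Consider a combination $\sum_{i\in G}\xi_iw_i^0$ with $|G|=k$. Its $\mathcal O$ component controls the ordinary coefficients. By V1, its $\mathcal A$ component controls the probe coefficients and the sum of the two coefficients in each pair. Its $v_t$ components control their differences. Hence $K_{GG}\succeq I/C$ and $\delta_i(G)\le C$.

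Every sensor occurs in a linear dependence among the $w_i^0$ whose coefficients do not depend on $\varepsilon$. To see this, use $2k+1$ probes, or $2k+1$ pairs with equal coefficients within each pair, or all the ordinary sensors. Let $K^0$ be the Gram matrix of the $w_i^0$. The matrix $\eta^2S=(I+K^0/\eta^2)^{-1}$ lies between the projector onto $\ker K^0$ and $I$. Therefore

$$1/C\le\eta^2S_{ii}\le1,\qquad\sum_{|G|=k}\mathrm{REG}(G)\le C\eta^2\tag{7}$$

**B.2. Outages That a Scaling Can Serve.** A decomposition and a number $l$ *serve* $G$ if $u_i(G,l)\le\alpha^2/\varepsilon^2$ for all $i\in G$. Their *cutoff* is $\tau=\theta_{m-l}$.

**Lemma 2.** Let $\alpha$ and then $\varepsilon$ be sufficiently small, depending only on $m$ and $k$. Every scaling determines a number $s_0$ and a set of at most $2k-1$ *heavy* pairs with these properties:

(1) If a served outage contains both members of a pair that is not heavy, then $\tau\le s_0$. Under autoscaling, the same holds if it contains an ordinary sensor.

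(2) For each set $H$ of fewer than $k$ nonprobe sensors there is a set $X(H)$ of at most $2k-1$ probes, depending only on $H$ and the scaling. If $J$ is a set of probes and the outage $H\cup J$ is served with $\tau\le s_0$, then $J\subseteq X(H)$.

*Proof.* Put $T=WDW^T$. Its nonzero eigenvalues are the $\theta_j$, with unit eigenvectors $WD^{1/2}p_j/\sqrt{\theta_j}$, where $p_j$ is column $j$ of $P$. Let $E$ project onto the first $m-l$ of these vectors, and let $F=T^+E$. Then

$$W^TFW=D^{-1/2}\Pi D^{-1/2},\qquad W^TF^2W=D^{-1/2}\Pi S_D\Pi D^{-1/2}$$

For a served outage, define $\Lambda=(W_G^TFW_G)^{-1}$ and $Y=FW_G\Lambda$. Equation 1 becomes $U=Y^TY$, so every column of $Y$ has norm at most $\alpha/\varepsilon$. Moreover,

$$W_G^TY=I,\qquad EY=Y,\qquad TY=EW_G\Lambda,\qquad Y^TTY=\Lambda\tag{8}$$

For $s>0$, define the norm $\|b\|_s^2=s\,b^T(T+sI)^{-1}b$. It satisfies

$$\|b\|_s\le\|b\|,\qquad\|w_i\|_s^2\le\frac s{d_i},\qquad(b^Ty)^2\le\|b\|_s^2\left(\|y\|^2+\frac{y^TTy}s\right)\tag{9}$$

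The second inequality follows from $T\succeq d_iw_iw_i^T$. The third is the Cauchy–Schwarz inequality.

*Step 1: the cutoff.* Let $\mu_t$ be the larger of the two values $d_i$ in pair $t$, and let $\mu$ be the $2k$th largest $\mu_t$. Call a pair heavy if $\mu_t>\mu$.

Suppose a served outage contains a pair that is not heavy, and let $b$ be the difference of its two vectors. Then $b$ is orthogonal to all other $w_i$, so $b^TTb\le C\mu$. By eq 8, some column $y$ of $Y$ has $b^Ty=1$. Since $\tau E\preceq T$,

$$1\le\|Eb\|^2\|y\|^2\le\frac{C\mu}\tau\,\frac{\alpha^2}{\varepsilon^2}$$

Under autoscaling, eq 7 gives $d_i\le C\mu$ for every $i$. The same argument then applies with $b$ equal to the vector of an ordinary sensor in the outage. This proves property 1 with $s_0=C_1\alpha^2\mu/\varepsilon^2$, for a suitable $C_1=C_1(m,k)$.

*Step 2: a spectral band that sees all of $\mathcal Z$.* At least $2k$ pairs have $\mu_t\ge\mu$. For each of them, eq 9 gives

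$$\|g(t)\|_{s_0}\le\frac{\sqrt{s_0/\mu}+2}L\le C(\alpha+\varepsilon)\varepsilon$$

By V2, every unit $z\in\mathcal Z$ has $\|z\|_{s_0}\le C(\alpha+\varepsilon)\le1/5$.

As $s\to\infty$, the norm $\|\cdot\|_s$ increases continuously to the Euclidean norm. Fix $s>s_0$ such that

$$\min_{z\in\mathcal Z,\ \|z\|=1}\|z\|_s^2=\tfrac12\tag{10}$$

Let $B$ be the spectral projector of $T$ for the interval $(s_0,3s]$. It depends only on the scaling.

For a unit $z\in\mathcal Z$, eq 10 implies that the spectral mass of $z$ in $[0,3s]$ is at least $1/3$. Its mass in $[0,s_0]$ is at most $2\|z\|_{s_0}^2\le2/25$. Hence

$$\|Bz\|\ge\tfrac12\tag{11}$$

*Step 3: the probes are small in $\|\cdot\|_s$.* Give a probe $i$ the weight $h_t=d_i$ and a pair the weight $h_t=L^2\mu_t$. Select $k$ labels of largest weight, and let $h$ be the least of their weights.

Let $z$ attain the minimum in eq 10. By V1, there is $a\in\mathcal A$ with $\|a\|\le C$ such that $y=z+\varepsilon a$ is orthogonal to $g(t)$ for the selected labels. For all other labels, $|g(t)^Ty|\le C\varepsilon$. Thus $y^TTy\le C\varepsilon^2h$. Since $z^Ty=1$, eq 9 gives

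$$1\le\tfrac12\left(1+C\varepsilon^2+C\varepsilon^2h/s\right)$$

It follows that $s/h\le C\varepsilon^2$. Each selected label therefore satisfies

$$\|g(t)\|_s\le\sqrt{s/h}+\eta+2/L\le C\varepsilon$$

and so $\|a(t)\|_s\le C\varepsilon$. By V1, the last bound extends to all labels. Consequently,

$$\|w_j\|_s\le C\varepsilon\quad\text{for every probe }j\tag{12}$$

*Step 4: few probes can be served.* Suppose $G=H\cup J$ is served with $\tau\le s_0$. For $\xi\in R^J$, apply eq 9 to $b=W_J\xi$ and $y=Y_J\xi$. Equations 8 and 12 give

$$\|\xi\|^2\le C\varepsilon^2\left(\frac{k\alpha^2}{\varepsilon^2}\|\xi\|^2+\frac{\xi^T\Lambda_{JJ}\xi}s\right)$$

For small $\alpha$, this implies $\|(\Lambda_{JJ})^{-1}\|\le C\varepsilon^2/s$.

Because $\tau\le s_0$, we have $BE=B$, however ties are resolved. Equation 8 then gives

$$BW_J+BW_H\Lambda_{HJ}(\Lambda_{JJ})^{-1}=BTY_J(\Lambda_{JJ})^{-1}$$

The norm of the right side is at most $3s\cdot(\sqrt k\,\alpha/\varepsilon)\cdot C\varepsilon^2/s=C_2\alpha\varepsilon$.

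Define $X(H)$ as the set of all probes $j$ for which $Bw_j$ lies within $C_2\alpha\varepsilon$ of the range of $BW_H$. We have shown that $J\subseteq X(H)$.

Suppose $X(H)$ contained $2k$ probes. By V2 and $\eta=\alpha\varepsilon$, the vector $Bz$ would lie within $C\alpha$ of that range for every unit $z\in\mathcal Z$. The range has dimension less than $k$, so some such $Bz$ is orthogonal to it. This contradicts eq 11 when $\alpha$ is small. QED

From now on $\alpha$ is fixed. By eq 7, if any outage is not served by the model assigned to it, then

$$\rho\ge\varepsilon^{-2}/C\tag{13}$$

**B.3. Proof of Theorem 2.** We have $\eta^2I\preceq K\preceq CL^2I$, and the $S_{ii}$ are within a constant factor of each other. Hence $\kappa\le C\varepsilon^{-6}$.

Fix a decomposition open to the procedure. Under autoscaling, let $A$ consist of one ordinary sensor. Under free scaling, let $A$ be a pair that is not heavy.

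With a common $l$, the condition $k>k^*$ means $k\ge|A|$. Enlarge $A$ to an outage by adding ordinary sensors. If this outage is served, then $\tau\le s_0$. In that case let $H$ consist of $k-1$ ordinary sensors, and add a probe outside $X(H)$. By Lemma 2, the resulting outage is not served.

With reselection, the condition $k>k^*$ means $k\ge|A|+1$. Enlarge $A$ by ordinary sensors to a set $H$ of size $k-1$, and add a probe outside $X(H)$. By Lemma 2, no $l$ serves this outage.

Equation 13 applies in both cases. QED

**B.4. Proof of Eq 5.** Put $j=\lfloor k/3\rfloor$. Consider the outages made of $j$ pairs, $j$ of the first $n$ probes, and $k-3j$ fixed ordinary sensors. There are $\binom nj^2$ of them.

By Lemma 2, a decomposition can serve such an outage only if all its pairs are heavy or all its probes lie in $X(H)$. Over all values of $l$ together, it therefore serves at most $2\binom{2k-1}j\binom nj$ of them. If any remains unserved, eq 13 applies. Letting $\varepsilon\to0$ gives

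$$N(m,k)\ge\frac{\binom nj}{2\binom{2k-1}j}\ge\frac12\left(\frac n{2k}\right)^j$$

Finally, $n\ge(m-k-3)/3\ge m/4$ when $k\ge3$ and $m\ge7k+4$. QED

## Appendix C

Here $S$ is arbitrary and $W=K^{1/2}$.

**Lemma 3.** There is $\gamma=\gamma(m)>0$ such that, for each $1\le r\le m$, some $m\times r$ matrix $Q$ with orthonormal columns satisfies

$$\gamma^2K_{II}\preceq W_I^TQQ^TW_I\preceq K_{II}\qquad\text{for all }|I|=r$$

*Proof.* The upper bound always holds. Choose $Q$ uniformly at random. By rotation invariance, the probability that the lower bound fails for a given $I$ depends only on $m$, $r$, and $\gamma$. It tends to zero with $\gamma$, because $Q^T$ is almost surely injective on any fixed $r$-dimensional subspace. A union bound finishes the proof. QED

**Proof of Theorem 4.** Take $r=k$ and use the plane $\{x:Q^TWx=0\}$. Since $Q^TW_G$ is invertible, the reconstruction error is $(Q^TW_G)^{-1}Q^TWx$. The vector $Wx$ has identity covariance. The error covariance is therefore

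$$(W_G^TQQ^TW_G)^{-1}\preceq\gamma^{-2}(K_{GG})^{-1}$$

QED

**Proof of Eq 4.** Put $r=k-1$. A real function $\nu$ on the $r$-subsets of $\{1,\dots,m\}$ is a *valuated matroid* [12] if, for all $I$, $J$, and $i\in I\setminus J$, some $j\in J\setminus I$ satisfies

$$\nu(I)+\nu(J)\le\nu(I-i+j)+\nu(J-j+i)\tag{14}$$

For $q\in R^m$, form the convex hull of the indicator vectors of the sets that maximize $\nu(I)+\sum_{i\in I}q_i$. As $q$ varies, these cells subdivide the hypersimplex, which is the convex hull of the indicator vectors of all $r$-subsets. We use two published results.

(1) Speyer [11]: for a valuated matroid with $1\le r<m$, this subdivision has at most $\binom{m-2}{r-1}$ maximal cells. These cells correspond to the vertices of the associated tropical linear space.

(2) Hoffman [13]: the distance from a point to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation. The constant depends only on the coefficient matrix.

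Take $Q$ from Lemma 3 and set $\varphi(I)=\ln[\det(Q^TW_I)^2]$. This differs from $\ln\det K_{II}$ by at most a constant depending on $m$. The Grassmann–Plücker identity states that

$$\det(Q^TW_I)\det(Q^TW_J)=\sum_{j\in J\setminus I}\pm\det(Q^TW_{I-i+j})\det(Q^TW_{J-j+i})$$

Hence $\varphi$ satisfies eq 14, for some $j$, up to the additive error $2\ln r$. Approximate exchange inequalities of this kind are familiar from subdeterminant maximization [14].

Fix such a $j$ for every triple $(I,J,i)$. The corresponding inequalities in eq 14 form a homogeneous, hence feasible, linear system. Only finitely many systems can arise for a given $m$. By Hoffman's bound, there is a valuated matroid $\nu$ with

$$|\nu(I)-\ln\det K_{II}|\le C(m)\qquad\text{for all }|I|=r$$

For each maximal cell of its subdivision, choose a vector $q$ that defines the cell and put the scaling $d_i=e^{q_i}$ in the bank. By Speyer's theorem, the bank has at most $\binom{m-2}{k-2}$ members.

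Now fix an outage $G$. The indicator vectors of the sets $G\setminus i$, $i\in G$, are the vertices of a face of the hypersimplex, and this face is a simplex. Its barycenter lies in some maximal cell. Any expression of the barycenter as a convex combination of indicator vectors uses all the vertices of the face, so the cell contains all of them.

For the scaling of that cell, $\ln M[I]=\ln\det K_{II}+\sum_{i\in I}q_i$. Therefore

$$M[G\setminus i]\ge e^{-2C(m)}\max_{|I|=r}M[I]\qquad\text{for all }i\in G$$

Also $\theta_1\cdots\theta_r\le\sum_{|I|=r}M[I]$, because this sum is the $r$th elementary symmetric function of the $\theta_j$. Lemma 1 now supplies an $l$ with

$$u_i(G,l)\le m\binom mr e^{2C(m)}\,\delta_i(G)\qquad\text{for all }i\in G$$

QED

## Literature Cited

(1) Qin, S. J.; Dunia, R. Determining the number of principal components for best reconstruction. *J. Process Control* **2000**, *10*, 245–250.

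(2) Valle, S.; Li, W.; Qin, S. J. Selection of the number of principal components: the variance of the reconstruction error criterion with a comparison to other methods. *Ind. Eng. Chem. Res.* **1999**, *38*, 4389–4401.

(3) Dunia, R.; Qin, S. J. Subspace approach to multidimensional fault identification and reconstruction. *AIChE J.* **1998**, *44*, 1813–1831.

(4) Nelson, P. R. C.; Taylor, P. A.; MacGregor, J. F. Missing data methods in PCA and PLS: score calculations with incomplete observations. *Chemom. Intell. Lab. Syst.* **1996**, *35*, 45–65.

(5) Arteaga, F.; Ferrer, A. Dealing with missing data in MSPC: several methods, different interpretations, some examples. *J. Chemom.* **2002**, *16*, 408–418.

(6) Klishin, A. A.; Kutz, J. N.; Manohar, K. Origins and mitigation of double descent in reduced order modeling. arXiv:2607.26414, **2026**.

(7) Dhillon, P. S.; Foster, D. P.; Kakade, S. M.; Ungar, L. H. A risk comparison of ordinary least squares vs ridge regression. *J. Mach. Learn. Res.* **2013**, *14*, 1505–1511.

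(8) Zhao, P. De-floored principal component regression: when rank selection alone is insufficient for prediction. arXiv:2607.16638, **2026**.

(9) Harris, C. W. Some Rao–Guttman relationships. *Psychometrika* **1962**, *27*, 247–263.

(10) Leeb, W.; Romanov, E. Optimal spectral shrinkage and PCA with heteroscedastic noise. arXiv:1811.02201, **2018**.

(11) Speyer, D. E. Tropical linear spaces. *SIAM J. Discrete Math.* **2008**, *22*, 1527–1558.

(12) Dress, A. W. M.; Wenzel, W. Valuated matroids. *Adv. Math.* **1992**, *93*, 214–250.

(13) Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.* **1952**, *49*, 263–265.

(14) Anari, N.; Vuong, T.-D. An extension of Plücker relations with applications to subdeterminant maximization. In *Proceedings of APPROX/RANDOM*, **2020**.
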